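\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\qed}{\phantom{.} \hfill $\square$}

\begin{document}

\title{A Four-Column Bound on the Minimum Distance\\ of Structured LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle


\begin{abstract}
We consider binary Low-Density Parity-Check (LDPC) codes of length $n$ defined by a parity-check matrix $[\bC \, \vert \, \bM]$, where $\bC$ is the circulant incidence matrix of a cycle and $\bM$ has no zero row and fixed column weight $r \geq 3$. Arnault, Gaborit, Rozendaal, Saussay and Zémor proved that their minimum distance is in $O(n^{\frac{r-2}{r-1}+\epsilon})$ for every $\epsilon > 0$. We give a shorter proof, which comes down to applying the pigeonhole principle twice and involves only four columns of $\bM$. It also removes the $\epsilon$: the minimum distance is at most $12 r\, n^{\frac{r-2}{r-1}} + 4$.
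\end{abstract}


\section{Introduction}

This note is about binary LDPC codes with a parity-check matrix $[\bC \, \vert \, \bM]$ in which $\bC$ is the circulant incidence matrix of a cycle, while $\bM$ has no zero row and has $r \geq 3$ ones in each column. Thanks to $\bC$, these codes can be encoded in linear time, a feature that has also drawn attention to related codes in secure computation \cite{B22}. The price of this structure is a sublinear minimum distance.

Tillich and Zémor \cite{TZ06} showed that, for fixed $r$ and blocklength $n$, the minimum distance is in $O(n^{(r-1)/r})$, and that it is typically in $\Omega(n^{(r-2)/r})$ when $\bM$ also has constant row weight. Arnault, Gaborit, Rozendaal, Saussay and Zémor \cite{AGRSZ25} lowered the upper bound to $O(n^{\frac{r-2}{r-1}+\epsilon})$. Their proof constructs sums of many columns of $\bM$ with prescribed near-coincidences between their supports, counts these sums, and packs neighbourhoods of them into a space of multisets. The number of columns in a sum has to grow as $\epsilon$ tends to $0$. We show that four columns are enough, and that they give the bound with $\epsilon = 0$. We cut the rows into blocks, match columns that visit the same blocks except possibly for their first non-zero entry, and then match two of the resulting pairs.

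The ingredients all have precedents. Cancelling two nearby entries by means of columns of $\bC$ is the starting point of \cite{TZ06,AGRSZ25}. Cutting the coordinates into intervals in order to find low-weight codewords is a known technique for turbo and repeat-accumulate codes \cite{Br04,BMS09}. Our Lemma~\ref{lem:four} is the classical search for a $4$-cycle in a bipartite graph \cite{KST54}; sharper statements of the same kind are known for union-free families \cite{FF86} and for sparse parity-check matrices \cite{LPS97,NV08}. What we contribute is the observation that these elementary steps suffice for the theorem of \cite{AGRSZ25}. The proof below relies on no outside result.


\section{Structured LDPC codes: Main theorem}

Let $\be_1, \ldots, \be_m$ be the standard basis of $\F_2^m$, and let $\bC$ be the $m \times m$ matrix with columns
\[ \be_1 + \be_2, \quad \be_2 + \be_3, \quad \ldots, \quad \be_{m-1} + \be_m, \quad \be_m + \be_1. \]
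As in \cite{AGRSZ25}, an \emph{$(n,m,r)$-structured LDPC code} is the kernel of a binary $m \times n$ matrix $\bH = [\bC \, \vert \, \bM]$, where every column of $\bM$ has weight $r \geq 3$ and no row of $\bM$ is zero. The matrix $\bM$ contains $(n-m)r$ ones, at least one in each row, so that
\begin{equation}
\label{eq:many columns}
n-m \geq m/r.
\end{equation}
Columns are identified by their position in $\bH$, so two distinct columns may be equal as vectors. We prove:

\begin{theorem}
\label{thm:main}
Let $r \geq 3$. The minimum distance of every binary $(n,m,r)$-structured LDPC code satisfies
\[ d_{\min} \leq 12 r\, m^{\frac{r-2}{r-1}} + 4. \]
In particular, since $m \leq n$, we have $d_{\min} = O(n^{\frac{r-2}{r-1}})$ for fixed $r$.
\end{theorem}


\section{Proof strategy}

Given an integer $q \geq 1$, we cut the rows into $q$ \emph{blocks} by assigning row $i$ to block $\lceil iq/m \rceil \in \{1, \ldots, q\}$. The indices of two rows of the same block then differ by less than $m/q$. Call a set $S$ of columns of $\bM$ \emph{even} if the submatrix formed by these columns has an even number of ones in every block. The following is a block version of \cite[Proposition~2]{AGRSZ25}.

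\begin{proposition}
\label{prop:even}
If $\bM$ has a non-empty even set $S$ of columns, then $d_{\min} \leq |S| + \frac{r|S|}{2} \cdot \frac{m}{q}$.
\end{proposition}
\noindent
\textit{Proof:} Split the $r|S|$ ones of the columns of $S$ into $r|S|/2$ pairs, each lying within a block. A pair in rows $i \leq j$ contributes $\be_i + \be_j$ to the sum of these columns, and $\be_i + \be_j$ is also the sum of the $j-i < m/q$ columns $i, \ldots, j-1$ of $\bC$ (an empty sum if $i=j$). The sum of the columns of $S$ is thus a sum of at most $\frac{r|S|}{2} \cdot \frac{m}{q}$ columns of $\bC$. This relation is a codeword of at most the stated weight, and it is non-zero because $S$ is non-empty. \qed \\

It remains to find a small even set with $q$ as large as possible. We will find one of size $4$ with $q$ of order $m^{1/(r-1)}$.


\section{Proof of Theorem~\ref{thm:main}}

\subsection*{Notation and definitions}

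The \emph{word} of a column of $\bM$ is the list $(b_1, \ldots, b_r) \in \{1, \ldots, q\}^r$ of the blocks containing its $r$ ones, read from top to bottom. We call $b_1$ the \emph{head} of the column and $(b_2, \ldots, b_r)$ its \emph{tail}. There are at most $q$ different heads and at most $q^{r-1}$ different tails.

\begin{lemma}
\label{lem:four}
If $n-m > 3q^{r-1}$, then $\bM$ has an even set of four columns.
\end{lemma}
\noindent
\textit{Proof:} As long as more than $q^{r-1}$ columns of $\bM$ remain, two of them have the same tail, and we set these two aside as an ordered pair. When we stop, more than $2q^{r-1}$ columns have been set aside. We therefore have more than $q^{r-1} \geq q^2$ disjoint pairs, so two of them have the same ordered pair of heads $(a,b)$. The four columns in these two pairs have words
\[ (a,\bu), \quad (b,\bu), \quad (a,\bv), \quad (b,\bv) \]
for some tails $\bu$ and $\bv$. Each of $a$, $b$, $\bu$, $\bv$ is written twice here, so every block occurs an even number of times. \qed \\

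We conclude by choosing $q$. \\

\noindent
\textit{Proof of Theorem~\ref{thm:main}:} Put $x = \frac{1}{3} m^{1/(r-1)}$, so that $m/x = 3m^{\frac{r-2}{r-1}}$. The columns of $\bC$ sum to zero, whence $d_{\min} \leq m$, which proves the theorem when $x \leq 1$. When $x > 1$, let $q$ be the largest integer less than $x$. Then $q \geq 1$ and $x \leq q+1 \leq 2q$. From $3^{r-2} \geq r$ and \eqref{eq:many columns} we get
\[ 3q^{r-1} < 3x^{r-1} = \frac{m}{3^{r-2}} \leq \frac{m}{r} \leq n-m. \]
Lemma~\ref{lem:four} provides an even set of four columns, and Proposition~\ref{prop:even} gives
\[ d_{\min} \leq 4 + \frac{2rm}{q} \leq 4 + \frac{4rm}{x} = 4 + 12 r\, m^{\frac{r-2}{r-1}}. \]
\qed

\subsection*{A remark on larger even sets}

The proof is now complete. We add that Proposition~\ref{prop:even} gives a better exponent if Lemma~\ref{lem:four} is replaced by a much deeper result. The hypergraph Moore bound (\cite[Theorem~1.2]{BKNPW26} with $\rho = 1$; see also \cite{SH26}) states that for every $r \geq 3$ there are constants $A, B > 0$ such that any $r$-uniform hypergraph with $N \geq r$ vertices and at least $AN^{r/2}$ edges has a non-empty set of at most $B \log N$ edges covering each vertex an even number of times.

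Fix $r$, let $m$ be large, and take the largest $q$ with $A(rq)^{r/2} \leq m/r$, which is of order $m^{2/r}$. Two columns with the same word form an even set. If all words are different, view the word $(b_1, \ldots, b_r)$ as the edge $\{(1,b_1), \ldots, (r,b_r)\}$ of a hypergraph on $N = rq$ vertices. By \eqref{eq:many columns} the Moore bound applies, and it yields a non-empty even set of $O(\log m)$ columns. In both cases Proposition~\ref{prop:even} gives
\[ d_{\min} = O\bigl(n^{\frac{r-2}{r}} \log n\bigr). \]
The exponent is that of the typical lower bound of \cite{TZ06}. Here, unlike in Theorem~\ref{thm:main}, the substance of the argument lies in the quoted result.


\end{document}
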